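\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hZ}{\widehat{\bm Z}}
\newcommand{\hz}{\widehat{\bm z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sort}{sort}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Exact Selection Thresholds for Nonparanormal Bayesian\\[0.25em]
Learning of Directed Acyclic Graphs:\\[0.25em]
Signal Strength, Edge Prior and Winsorization}
\end{center}
\begin{center}
Claude\\
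Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent\textbf{Summary.}
Nazari and Arashi learn an ordered nonparanormal directed acyclic graph (DAG) by applying Normal--Gamma or Normal--Inverse-Gamma scores to Winsorized normal scores. Their selection theorem needs a bounded in-degree, an assumed deviation inequality, and squared coefficients of order $\sqrt{\log p/n}$. We find the exact thresholds for this posterior. Let $\lambda$ be its penalty per edge, $N$ the number of true edges, $\psi$ the signal per edge and $\delta$ the Winsorization level. Under a bounded spectrum and a sparsity condition, the posterior selects the true graph when $\lambda$ exceeds $2\log p$ and $\sqrt n\,\psi$ exceeds $\sqrt{2\lambda}+\sqrt{2\log N}$, each by any fixed factor, and $\delta/\log(1/\delta)=o(\sqrt{\lambda/n})$. None of the three requirements can be relaxed. With $\delta=1/n$ the in-degree may be any $o(n/\lambda)$, and the prior need not cap it. For $p\ge n^{1/4}$ the posterior then attains the threshold $\sqrt n\,\psi=2\sqrt{\log p}+\sqrt{2\log N}$, which no procedure can beat even on Gaussian data. By contrast, with the customary Winsorization level and edge prior, the posterior is inconsistent on a three-node chain whenever $p$ is at most polynomial in $n$.
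\end{abstract}

\section{Introduction}

A Gaussian directed acyclic graph (DAG) with a known ordering of its $p$ nodes is a system of sparse regressions, and learning the graph means selecting the variables in all of them at once. The nonparanormal family of \citet{liu} extends this structure to skewed and heavy-tailed data by allowing an unknown increasing transformation of each margin. \citet{na} proposed a Bayesian procedure for this family. It replaces each column of the data by Winsorized normal scores and evaluates closed-form marginal likelihoods under a Gamma or Inverse-Gamma prior on the innovation variances. Their Theorem~6 states that the posterior probability of the true graph tends to one. It assumes a fixed in-degree bound, a deviation inequality for the score covariance, an edge prior tuned to constants of the model, and $\beta_{\min}^2\gtrsim\sqrt{\log(p\vee n)/n}$. They regard this last rate as an unavoidable cost of estimating the margins.

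Better rates are available for other posteriors. For Gaussian data, \citet{lee} improved on \citet{cao} and reached $\beta_{\min}^2\gtrsim\log p/n$ with in-degrees up to a small multiple of $n/\log p$. They use a fractional likelihood and a cap on the model size, and their constant is not sharp. For nonparanormal data, \citet{nb} state the same rate for a rank-likelihood horseshoe posterior, provided the whole graph has $o(\sqrt{n/\log p})$ edges. Exact thresholds that are sums of two square roots are familiar from sequence models and regression with independent covariates \citep{genovese,butucea}. As for the scores themselves, \citet{kw} proved their efficiency in fixed dimension, and \citet{ka} study their spectrum when $p$ is proportional to $n$. The closest technical result is due to \citet{zhao}, who shows that the untruncated score correlation matrix is within $O\{(\log p+\log\log n)/n\}$ of the latent sample correlation matrix in every entry, and deduces restricted eigenvalue bounds.

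Three obstacles separate these results from an exact threshold. First, an entrywise bound loses a factor $s$ when applied to a regression coefficient with $s$ parents, so it resolves signals of size $\sqrt{\log p/n}$ only if $s^2\log p=o(n)$. Second, Winsorization acts like measurement error and so destroys conditional independences. Third, without a cap the posterior ranges over parent sets that nearly interpolate the data, where the scores cannot be treated as a small perturbation of Gaussian variables. We take two devices from \citet{zhao}: the size of the error in a column is a Lipschitz function of that column, and its cross terms with other columns are conditionally Gaussian. To these we add a decoupling argument that treats all the parents of a node jointly.

The paper makes four contributions. (i) The rescaled normal scores satisfy the true structural equations up to a remainder that is almost orthogonal to the candidate parents (Theorem~\ref{thm:prop}). (ii) The posterior is consistent at the rate $\log p/n$ with an explicit constant, for growing in-degree and with or without a cap (Theorem~\ref{thm:main}). (iii) The resulting thresholds for the truncation, the edge prior and the signal are all sharp (Theorem~\ref{thm:sharp}). (iv) The posterior attains the exact minimax threshold, which is the same as for Gaussian data (Theorem~\ref{thm:minimax}).

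Sections~\ref{sec:model} and~\ref{sec:prior} describe the model and the posterior. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses them. The proofs are in the Appendix.

\section{The nonparanormal DAG model}
\label{sec:model}

We observe $n$ independent copies of $(X_1,\dots,X_p)$, where $p\ge2$ may depend on $n$. For some strictly increasing $f_j$, the variables $Z_j=f_j(X_j)$ are jointly $N_p(\bm0,\Sigma)$ with $\Sigma$ a correlation matrix. The true DAG $\cD_0$ gives node $j$ the parents $S_j\subseteq\{1,\dots,j-1\}$, and
\[
Z_j=\sum_{k\in S_j}L_{jk}Z_k+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma_j^2),
\]
with independent innovations and nonzero coefficients $\bm\beta_j=(L_{jk})_{k\in S_j}$. The integers $s_0\ge1$ and $1\le N\le p^2$ are upper bounds on the in-degree and on the number of edges of $\cD_0$. Bold symbols $\bm z_j,\bm\varepsilon_j\in\R^n$ denote sample columns, and $\bm Z_A$ is the matrix with columns $\bm z_k$, $k\in A$. For a matrix, $\|\cdot\|$ is the operator norm.

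A parent set $S\subseteq\{1,\dots,j-1\}$ is \emph{admissible} if $|S|\le s_{\max}$, where $s_{\max}=\infty$ is allowed. We measure the signal by the relative excess variance per omitted parent:
\[
\Delta_j(S)=\frac{\Var(Z_j\mid Z_S)}{\sigma_j^2}-1,\qquad
\psi^2=\min_j\ \min_{S\text{ admissible},\ S\not\supseteq S_j}\frac{\Delta_j(S)}{|S_j\setminus S|}.
\]
Under the eigenvalue bound (C2) below, $\psi^2\ge\beta_{\min}^2/\kappa$, where $\beta_{\min}$ is the smallest nonzero $|L_{jk}|$.

\subsection{The normal-score transform}

Fix a truncation level $\delta=\delta(n)\in[1/n,\,1/\log n]$ and put
\[
q_i=\Phi^{-1}\big[\min\{1-\delta,\max(\delta,i/n)\}\big],\qquad i=1,\dots,n.
\]
The score column $\hz_j$ assigns $q_i$ to the observation of rank $i$ in column $j$. \citet{na} follow \citet{liu} in taking
\begin{equation}
\delta=\big(4n^{1/4}\sqrt{\pi\log n}\big)^{-1}.
\label{eq:llw}
\end{equation}
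Let $t=\Phi^{-1}(1-\delta)$, let $g$ clip its argument to $[-t,t]$, and let $h(z)=g(z)-z$. Truncation enters our results through
\[
\omega=\E\,h(Z_1)^2\sim\frac{4\delta}{t^2}\sim\frac{2\delta}{\log(1/\delta)},
\]
where the asymptotics follow from Mills' ratio. Integration by parts gives $\E Z_1h(Z_1)=-2\delta$. Symmetry and a Riemann sum then give
\begin{equation}
\sum_iq_i=t\le\sqrt{2\log n},\qquad \frac{\|\bm q\|^2}{n}=1-4\delta+\omega+O\Big(\frac{\log n}{n}\Big).
\label{eq:grid}
\end{equation}

\section{Priors and node scores}
\label{sec:prior}

We keep the priors of \citet{na}. Given the innovation variance $D$ of a node, its coefficients are independent $N(0,\tau^2D)$. The density $\pi_\bullet$ of $D$ is Gamma or Inverse-Gamma, and its parameters and $\tau^2$ are fixed. With $M_S=I_n+\tau^2\hZ_S\hZ_S^\top$, the node score is
\[
m^\bullet(j,S)=|M_S|^{-1/2}\int_0^\infty(2\pi D)^{-n/2}e^{-Q_S/(2D)}\pi_\bullet(D)\,dD,
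\]
where
\[
Q_S=\hz_j^\top M_S^{-1}\hz_j=\min_{\bm b}\big\{\|\hz_j-\hZ_S\bm b\|^2+\tau^{-2}\|\bm b\|^2\big\}.
\]
Edges have prior inclusion probability $\theta=\theta_n\in(0,1/2]$. Over DAGs with admissible parent sets, the posterior is therefore
\[
\pi(\cD\mid\hZ)\propto e^{-\lambda_0|\cD|}\prod_jm^\bullet\big(j,\mathrm{pa}_\cD(j)\big),\qquad\lambda_0=\log\frac{1-\theta}{\theta}.
\]
The determinant contributes a further $\frac12\log n$ per edge, so the total penalty is
\[
\lambda=\lambda_0+\tfrac12\log n .
\]
Our results hold for both variance priors. We use only that $D\pi_\bullet(D)$ is bounded, continuous and positive.

\section{Theoretical results}
\label{sec:theory}

Limits are taken as $n\to\infty$ along an arbitrary sequence of true models. Write
\[
\ell=\log(p\vee n),\qquad\ell_2=\log\log n,\qquad\eta^2=\omega+\ell/n.
\]

\subsection{Propagation of the transform error}

To first order, passing to normal scores rescales each column, and rescaling does not change a partial correlation. The first theorem bounds what is left.

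\begin{theorem}[Structural equations for the scores]
\label{thm:prop}
Suppose that $s_0\eta^2\to0$ and that the principal submatrices of $\Sigma$ of order at most $s_0+2$ have eigenvalues in $[\kappa^{-1},\kappa]$. There are scalars $c_k>0$, each a function of $\bm z_k$ alone, with the following property. Put $\bm y_k=\hz_k/c_k$ and define $\bm u_j$ by
\[
\bm y_j=\bm Y_{S_j}\bm\beta_j+\bm\varepsilon_j+\bm u_j .
\]
Then there is $C=C(\kappa)$ such that, for large $n$ and with probability at least $1-C/(p\vee n)$, every $j$ satisfies $|c_j-1|\le C\eta$, $\|\bm y_j-\bm z_j\|^2\le Cn\eta^2$ and
\begin{equation}
\|\bm u_j\|^2\le C(n\eta^2+s_0\ell_2),\qquad
\max_{l<j}\frac1n\big\|\bm Y_{S_j\cup\{l\}}^\top\bm u_j\big\|^2\le C(n\eta^4+\ell_2^2).
\label{eq:prop}
\end{equation}
\end{theorem}

The second bound in \eqref{eq:prop} does not involve $s_0$. This is what allows a sharp constant when the in-degree grows.

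\subsection{Graph-selection consistency}

\begin{condition}[High-dimensional regime]
\label{cond}
For fixed $\kappa>1$ and $\epsilon\in(0,1)$:
\begin{itemize}
\item[(C1)] $s_0(\lambda+\log p)=o(n)$ and $s_0\le s_{\max}\le\infty$;
\item[(C2)] the principal submatrices of $\Sigma$ of order at most $s_{\max}+s_0+1$ have eigenvalues in $[\kappa^{-1},\kappa]$;
\item[(C3)] $2\log p\le(1-\epsilon)\lambda$;
\item[(C4)] either (a) $\|\Sigma\|\le\kappa$ and $\sqrt n\,\psi\ge(1+\epsilon)(\sqrt{2\lambda}+\sqrt{2\log N})$, or (b) $n\psi^2\ge36\lambda/\epsilon$;
\item[(C5)] $n\omega^2=o(\lambda)$ and $s_0\omega\to0$.
\end{itemize}
\end{condition}

For $\delta=1/n$, (C5) follows from (C1). Also, (C1) is close to the widest possible range: since $\Delta_j(\emptyset)\le\kappa$, (C4) already forces every in-degree to be $O(n/\lambda)$.

\begin{theorem}[Strong selection consistency]
\label{thm:main}
Under Condition~\ref{cond}, $\pi(\cD_0\mid\hZ)\to1$ in probability. More precisely,
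\begin{equation}
\sum_{\cD\ne\cD_0}\exp\Big\{\frac{\epsilon\lambda}{8}\,|\cD\mathbin{\triangle}\cD_0|\Big\}\,
\frac{\pi(\cD\mid\hZ)}{\pi(\cD_0\mid\hZ)}\xrightarrow{\ \Prob\ }0 .
\label{eq:main}
\end{equation}
\end{theorem}

\begin{remark}
The hypotheses of \citet[Theorem~6]{na}, with $p\to\infty$ as in its proof, imply Condition~\ref{cond}. Their $s_{\max}$ is fixed, $\log p=o(n)$, and $\theta=p^{-(1+u)}$ with $u>1$, which gives (C1) and (C3). Their eigenvalue bound gives $\sigma_j^2\ge1/\kappa$, hence $|\Sigma_{AA}|\ge\kappa^{-|A|}$, hence (C2) with a larger constant. Their beta-min condition gives $n\psi^2/\lambda\to\infty$. Finally, they assume $\|n^{-1}\hZ^\top\hZ-\Sigma\|_{\max}\lesssim\sqrt{\log p/n}$. By \eqref{eq:grid} this forces $\delta\lesssim\sqrt{\log p/n}$, which gives (C5). It also shows that, at the level \eqref{eq:llw}, their deviation condition can hold only if $\log p\gtrsim\sqrt n/\log n$.
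\end{remark}

\subsection{Sharpness and minimax optimality}

Let $\mathcal M(\psi_0)$ be the class of ordered nonparanormal DAG models with in-degree at most $s_0$, at most $N$ edges, all eigenvalues of $\Sigma$ in $[\kappa^{-1},\kappa]$, and $\psi\ge\psi_0$. When using this class we assume
\begin{equation}
p\to\infty,\qquad s_0\le p/10,\qquad N\le ps_0/10,\qquad s_0\log p=o(n).
\label{eq:range}
\end{equation}

\begin{theorem}[Sharpness of the three thresholds]
\label{thm:sharp}
In each of the following cases, $\pi(\cD_0\mid\hZ)\to0$ in probability.
\begin{itemize}
\item[(a)] \emph{Truncation.} The graph $\cD_0$ is the chain $1\to2\to3$ together with any number of isolated nodes, $\Sigma_{12}=\Sigma_{23}=\rho\in(0,1)$ is fixed, $s_{\max}\ge2$, and $\liminf n\omega^2/\lambda>2(1-\rho^2)^2/\rho^4$.
\item[(b)] \emph{Edge prior.} $\Sigma=I_p$, \textup{(C1)} and \textup{(C5)} hold, and $\lambda\le2(1-\epsilon)\log p$.
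\item[(c)] \emph{Signal.} \textup{(C1)}, \textup{(C3)}, \textup{(C5)} and \eqref{eq:range} hold, and the truth is a suitable member of $\mathcal M(\psi_0)$, where $\sqrt n\,\psi_0=(1-\epsilon)(\sqrt{2\lambda}+\sqrt{2\log N})$.
\end{itemize}
\end{theorem}

Since $\rho$ may be close to one, part (a) shows that $n\omega^2=o(\lambda)$ is necessary for consistency on all fixed chains. At the level \eqref{eq:llw},
\[
n\omega^2\sim\frac{4\sqrt n}{\pi(\log n)^3}.
\]
Take this level, $\theta=p^{-(1+u)}$ with $u>1$, and $\log p=o(n)$, as in \citet{na}. The posterior is then consistent on every chain in (a) \emph{if and only if} $(\log n)^3\log p/\sqrt n\to\infty$. When $p$ is fixed or polynomial in $n$, it is inconsistent on every one of them.

\begin{theorem}[Exact minimax threshold]
\label{thm:minimax}
Assume \eqref{eq:range}, take $s_{\max}=\infty$, fix $\epsilon\in(0,1)$, and put
\[
\psi_*=\frac{2\sqrt{\log p}+\sqrt{2\log N}}{\sqrt n}.
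\]
\begin{itemize}
\item[(a)] If $p\ge n^{1/4}$, the posterior with $\delta=1/n$ and $\theta/(1-\theta)=\sqrt n\,p^{-2-\epsilon}$ satisfies $\E\,\pi(\cD_0\mid\hZ)\to1$ uniformly over $\mathcal M((1+\epsilon)\psi_*)$.
\item[(b)] For every estimator $\widehat\cD$, the infimum of $\Prob(\widehat\cD=\cD_0)$ over the Gaussian members of $\mathcal M((1-\epsilon)\psi_*)$ tends to zero.
\end{itemize}
\end{theorem}

The tuning in (a) involves none of $s_0$, $N$ and $\kappa$. For graphs with $p^{1+o(1)}$ edges, $\psi_*^2\sim(6+4\sqrt2)\log p/n$.

\section{Discussion}
\label{sec:disc}

Unknown margins change neither the rate nor the leading constant for exact recovery of an ordered DAG. The closed-form posterior of \citet{na} attains that constant once the truncation is reduced to $1/n$, a change with no computational cost. The failure at the level \eqref{eq:llw} is asymptotic. Because $\sqrt n/(\log n)^3$ grows slowly, it does not conflict with their simulations at $n=200$.

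The signal threshold is sharp over the class $\mathcal M$, and particular models may be easier. The sharp constant uses a bound on $\|\Sigma\|$; with bounds on small submatrices only, we obtain the larger constant of (C4)(b). We do not claim that the side condition $s_0\omega\to0$ is necessary, and we have not treated an unknown ordering.

\appendix

\section{Transform-error propagation: proof of Theorem~\ref{thm:prop}}

We use four known results.
\begin{itemize}
\item[(F1)] \emph{Gaussian concentration.} If $\|\Sigma_{AA}\|\le\kappa$ and $F(\bm Z_A)$ is $1$-Lipschitz in the Frobenius norm, then $\Prob(F>\E F+\sqrt{2\kappa x})\le e^{-x}$. The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+\sqrt{2x}$ of $\sqrt n$ with probability at least $1-2e^{-x}$.
\item[(F2)] \citep{bl} The empirical distribution function $F_n$ of a standard normal sample satisfies $\E\int_0^1(F_n^{-1}-\Phi^{-1})^2\lesssim\ell_2/n$.
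\item[(F3)] \citep[Theorem~1]{cdp} Let $\bm\xi_k$ be jointly Gaussian vectors, each standard normal, whose joint covariance has norm at most $\kappa$. Then $\E\prod_kF_k(\bm\xi_k)\le\prod_k\{\E F_k(\bm\xi_k)^\kappa\}^{1/\kappa}$ for all $F_k\ge0$.
\item[(F4)] \citep[Theorem~3.1]{pinelis} Independent centred Euclidean vectors $\bm V_k$ satisfy, for $x,y>0$,
\[
\Prob\Big(\Big\|\sum_k\bm V_k\Big\|\ge y\Big)\le2e^{-xy}\prod_k\E\big(e^{x\|\bm V_k\|}-x\|\bm V_k\|\big).
\]
\end{itemize}

\begin{proof}
Fix $l\le j$ and put $A=S_j\cup\{j,l\}$, so that $|A|\le3s_0$. Let $\bm v\in\R^A$ be the coefficient vector with $\bm Z_A\bm v=\bm\varepsilon_j$. Then $\|\bm v\|^2\le\kappa\sigma_j^2\le\kappa$. A superscript $\circ$ denotes centring of columns. Each bound below holds with probability at least $1-Ce^{-3\ell}$, which permits a union bound over $(j,l)$.

\emph{Step 1: one column.} Write $\hz_k-\bm z_k=h(\bm z_k)+\bm e_k$, where $\bm e_k=\hz_k-g(\bm z_k)$. The norm $\|\bm e_k\|=\|\bm q-g(\sort\bm z_k)\|$ is a $1$-Lipschitz function of $\bm z_k$. Put $q_0=-t$. Since $\delta\ge1/n$ and $(\Phi^{-1})'(x)\lesssim1/\min(x,1-x)$, we have $q_i-q_{i-1}\lesssim1/\min(i,n+1-i)$. Comparing both step functions with $g\circ\Phi^{-1}$ and using (F2),
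\[
\E\|\bm e_k\|^2\le2\sum_i(q_i-q_{i-1})^2+2n\,\E\!\int_0^1(F_n^{-1}-\Phi^{-1})^2\lesssim\ell_2 .
\]
By (F1), $\|\bm e_k\|$ has sub-Gaussian norm $O(\sqrt{\ell_2})$, and $\|\bm e_k\|^2\lesssim\ell$ for all $k\in A$.

\emph{Step 2: several columns.} Put $\bm E=(\hZ_A-\bm Z_A)^\circ$. We claim that
\begin{equation}
\begin{gathered}
\max_{k\in A}\|\hz_k-\bm z_k\|^2\lesssim n\eta^2,\qquad\|\bm E\|^2\lesssim B_1:=n\eta^2+s_0\ell_2,\\
\|\bm E\bm v\|^2\lesssim B_2:=n\eta^2+\ell_2\min(s_0,\ell).
\end{gathered}
\label{eq:B}
\end{equation}
The function $h$ is odd. By its Hermite expansion, the covariance of $(h(Z_k))_{k\in A}$ is $\omega$ times a convex combination of positive entrywise powers of $\Sigma_{AA}$. Each such power has norm at most $\kappa$, by Schur's inequality. Thus, for a unit vector $\bm x$, the $1$-Lipschitz function $\|h(\bm Z_A)\bm x\|$ has mean square at most $\kappa n\omega$. By (F1) its square is $O(n\omega+\ell)$. A $1/2$-net of size $5^{|A|}$ gives $\|h(\bm Z_A)\|^2\lesssim n\omega+s_0+\ell$. Applying (F1) to $(\sum_{k\in A}\|\bm e_k\|^2)^{1/2}$ gives $\sum_{k\in A}\|\bm e_k\|^2\lesssim s_0\ell_2+\ell$.

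To obtain \eqref{eq:B}, it remains to show that $\bm V=\sum_kv_k\bm e_k^\circ$ satisfies $\|\bm V\|^2\lesssim\ell_2\ell$. Let $\bm V'$ be the same sum formed from independent columns. The coordinates of $\bm e_k^\circ$ are exchangeable and sum to zero, so $\E\bm e_k^\circ=\bm0$. By Step~1 the product in (F4) is at most $\exp(Cx^2\ell_2)$. Hence $\E\exp(c\|\bm V'\|^2/\ell_2)\le2$ for some $c>0$. Let $\bm\gamma$ be an independent standard normal vector. Applying (F3) given $\bm\gamma$, and then Jensen's inequality,
\[
\E e^{x^2\|\bm V\|^2/2}=\E e^{x\ip{\bm\gamma}{\bm V}}\le\big\{\E e^{\kappa x\ip{\bm\gamma}{\bm V'}}\big\}^{1/\kappa}=\big\{\E e^{\kappa^2x^2\|\bm V'\|^2/2}\big\}^{1/\kappa}.
\]
Markov's inequality with $x^2=2c/(\kappa^2\ell_2)$ proves the claim.

\emph{Step 3: rescaling.} Put $c_k=\ip{\hz_k^\circ}{\bm z_k^\circ}/\|\bm z_k^\circ\|^2$. This is positive because the two columns are ordered alike. The vector $\bm d_k=\hz_k^\circ-c_k\bm z_k^\circ$ is orthogonal to both $\bm1$ and $\bm z_k$. By (F1), $\|\bm z_k^\circ\|\gtrsim\sqrt n$ and $\|\bm Z_A^\circ\|\lesssim\sqrt n$. So \eqref{eq:B} gives
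\[
|c_k-1|\lesssim\eta,\qquad\|\bm y_k-\bm z_k\|\lesssim\sqrt n\,\eta,\qquad\|\bm d_k\|\le R:=C\sqrt n\,\eta .
\]
The matrix with columns $\bm d_k$ is $\bm D_A=\bm E-\bm Z_A^\circ\diag(c_k-1)$. Also $\bm u_j=(\bm Y_A-\bm Z_A)\bm v$, so $\bm u_j^\circ=\bm D_A\widetilde{\bm v}$, where $\widetilde v_k=v_k/c_k$ and $\|\widetilde{\bm v}-\bm v\|\lesssim\eta$. As $B_1=o(n)$, it follows that
\begin{equation}
\|\bm D_A\|^2\lesssim B_1,\qquad\|\bm u_j^\circ\|^2\lesssim B_2 .
\label{eq:D}
\end{equation}

\emph{Step 4: the cross term.} We show that
\begin{equation}
\|\bm Z_A^\top\bm u_j^\circ\|^2\lesssim(s_0+\ell)B_2 .
\label{eq:cross}
\end{equation}
Fix a unit vector $\bm x\in\R^A$ and put $\bm w=\bm Z_A\bm x/(\bm x^\top\Sigma_{AA}\bm x)^{1/2}$. Then $\bm z_k=\rho_k\bm w+(1-\rho_k^2)^{1/2}\bm\xi_k$, where the $\bm\xi_k$ are standard normal and independent of $\bm w$, and $\sum_k\rho_k^2\le\kappa$.

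Let $\bar{\bm d}_k=R^{-1}\bm d_k\mathbf1\{\|\bm d_k\|\le R\}$. This is a permutation-equivariant function of $\bm z_k$ that is orthogonal to $\bm z_k$. Since $\bm w-\rho_k\bm z_k$ is independent of $\bm z_k$, the variable $\ip{\bm w}{\bar{\bm d}_k}$ is, given $\bm z_k$, centred normal with variance at most one. Therefore
\[
\Psi_k(\bm a)=\E\big[\exp\{\ip{\bm a}{\bar{\bm d}_k}^2/4\}\mid\bm w=\bm a\big]\ge1
\]
is a symmetric function of the coordinates of $\bm a$, and $\E\Psi_k(\bm w)\le\sqrt2$. By (F2) and Markov's inequality, applied to an independent copy of $\bm w$, there is a nonrandom $\bm a$ with
\[
\sum_{k\in A}\Psi_k(\bm a)\le5|A|,\qquad\E\|\sort\bm w-\sort\bm a\|^2\lesssim\ell_2 .
\]
In particular $\prod_k\Psi_k(\bm a)\le5^{|A|}$. Let $\bm w^*$ be the rearrangement of $\bm a$ that is ordered like $\bm w$. Then $\Psi_k(\bm w^*)=\Psi_k(\bm a)$, and $\|\bm w-\bm w^*\|$ is a $1$-Lipschitz function of $\bm w$.

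Let $J=\{k\in A:\rho_k^2\le1/2\}$. For $k\in J$, change the conditional mean of $\bm z_k$ from $\rho_k\bm w$ to $\rho_k\bm w^*$. The Cauchy--Schwarz inequality, applied with the Gaussian likelihood ratio, gives
\[
\E\big[\exp\{\ip{\bm w^*}{\bar{\bm d}_k}^2/8\}\mid\bm w\big]\le\Psi_k(\bm a)^{1/2}\exp\{\rho_k^2\|\bm w-\bm w^*\|^2\}.
\]
The joint covariance of $(\bm\xi_k)_{k\in J}$ has norm at most $2\kappa$. So (F3), applied given $\bm w$, yields
\[
\E\Big[\exp\Big\{\frac1{16\kappa}\sum_{k\in J}\ip{\bm w^*}{\bar{\bm d}_k}^2\Big\}\Bigm|\bm w\Big]\le5^{|A|}\exp\{\|\bm w-\bm w^*\|^2/2\}.
\]
For the at most $2\kappa$ indices outside $J$, use $|\ip{\bm w^*}{\bar{\bm d}_k}|\le|\ip{\bm w}{\bar{\bm d}_k}|+\|\bm w-\bm w^*\|$. By (F1) and Markov's inequality, outside an event of probability $C\,5^{-|A|}e^{-3\ell}$,
\[
\|\bm w-\bm w^*\|^2+\sum_{k\in A}\ip{\bm w^*}{\bar{\bm d}_k}^2\lesssim s_0+\ell .
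\]
On the event of Step~3, which does not depend on $\bm x$, this gives
\[
|\ip{\bm w}{\bm u_j^\circ}|\le\|\widetilde{\bm v}\|\,\|\bm D_A^\top\bm w^*\|+\|\bm w-\bm w^*\|\,\|\bm u_j^\circ\|\lesssim\sqrt{(s_0+\ell)B_2}.
\]
A union bound over a $1/2$-net of vectors $\bm x$ proves \eqref{eq:cross}.

\emph{Step 5: conclusion.} We have $\bm Y_A^\circ=\bm Z_A^\circ+\bm D_A\diag(1/c_k)$. By \eqref{eq:D}, \eqref{eq:cross} and $s_0\eta^2\le1$,
\[
\|\bm Y_A^\top\bm u_j^\circ\|^2\lesssim B_1B_2\le n^2\eta^4+2n\ell_2s_0\eta^2+s_0\ell\ell_2^2\lesssim n(n\eta^4+\ell_2^2).
\]
By \eqref{eq:grid}, the mean of $\bm u_j$ is $(t/n)\sum_k\widetilde v_k-\bar\varepsilon_j=O(\sqrt{\ell/n})$, and $\|\bm Y_A^\top\bm1\|^2\lesssim s_0\ell\le n$. Restoring the mean therefore changes both $\bm u_j^\circ$ and $\bm Y_A^\top\bm u_j^\circ$ by vectors of squared norm $O(\ell)$. This proves \eqref{eq:prop}.
\end{proof}

\section{Selection consistency: proof of Theorem~\ref{thm:main}}
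\label{app:main}

For an admissible set $S\ne S_j$ at node $j$, write
\[
T^+=S\setminus S_j,\quad T^-=S_j\setminus S,\quad r=|T^+|,\quad m=|T^-|,\quad U=S\cup S_j .
\]
Let $P_S$ be the projection onto the span of $\hZ_S$, and let $R_S=\|(I-P_S)\bm y_j\|^2$. The posterior odds of $S$ against $S_j$ are $O_j(S)=e^{\lambda_0(m-r)}m^\bullet(j,S)/m^\bullet(j,S_j)$. The posterior is a product over nodes, so \eqref{eq:main} follows from
\begin{equation}
\sum_j\sum_{S\ne S_j}e^{\epsilon\lambda(m+r)/8}O_j(S)\xrightarrow{\ \Prob\ }0 .
\label{eq:goal}
\end{equation}
We begin with four lemmas.

\begin{lemma}[Score reduction]
\label{lem:score}
Suppose the eigenvalues of $n^{-1}\hZ_A^\top\hZ_A$ lie in a fixed compact subset of $(0,\infty)$ for $A=U\cup\{j\}$. Then $Q_S=c_j^2R_S\{1+O(1/n)\}$ and
\begin{equation}
\log O_j(S)=\tfrac n2\log(R_{S_j}/R_S)+\lambda(m-r)+O(m+r).
\label{eq:bic}
\end{equation}
If this is assumed only for $A=S_j\cup\{j\}$, then $Q_{S_j}=c_j^2R_{S_j}\{1+O(1/n)\}$ and, for every $S$,
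\begin{equation}
O_j(S)\le e^{-\lambda_0r+Cs_0\lambda}\,|M_S|^{-1/2}(Q_{S_j}/Q_S)^{n/2}.
\label{eq:crude}
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi(D)=D\pi_\bullet(D)$. The substitution $D=Q_S/x$ gives
\[
m^\bullet(j,S)=\Gamma(n/2)\,|M_S|^{-1/2}(\pi Q_S)^{-n/2}\,\E\,\phi(Q_S/\chi_n^2).
\]
The expectation is always bounded above, and it is bounded below when $Q_S\asymp n$. Under the first hypothesis, $c_j^2R_S\asymp n$ and the least-squares coefficient vector has bounded norm. Hence $0\le Q_S-c_j^2R_S\lesssim1$, and likewise for $S_j$. Adding one index within $U$ multiplies $|M_S|=|I+\tau^2\hZ_S^\top\hZ_S|$ by a Schur complement of order $n$. This proves \eqref{eq:bic}. For \eqref{eq:crude}, use $|M_{S_j}|\le(Cn)^{s_0}$ and $m\le s_0$.
\end{proof}

\begin{lemma}[Summation]
\label{lem:sum}
Let $0\le\nu=O(\lambda)$. For each $k\ge1$, let $(G_i)_{i\in I_k}$ be at most $e^{k\nu}$ random variables. Suppose that for each fixed $\xi\in(0,1)$ and all large $n$, $\E e^{(1-\xi)G_i^2/2}\le C_\xi^k$ for all $k$ and $i\in I_k$. Then, with probability tending to one and uniformly in $k$,
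\[
\sum_{i\in I_k}e^{G_i^2/2}\le e^{k\nu+o(k\lambda)}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $\sum_{I_k}e^{(1-\xi)G_i^2/2}\le e^{k(\nu+\xi\lambda)}$ for all $k$, except with probability $\sum_k(C_\xi e^{-\xi\lambda})^k\to0$. Apply $\sum x_i\le(\sum x_i^{1-\xi})^{1/(1-\xi)}$ and let $\xi\to0$ slowly.
\end{proof}

The next lemma shows that there are few essentially different ways for spurious parents to imitate missing ones. Its greedy encoding is in the spirit of the counting method of \citet{kleitman}.

\begin{lemma}[Few substitutes]
\label{lem:few}
Assume \textup{(C2)} and $\|\Sigma\|\le\kappa$, and fix $K,\xi>0$. For each $j$ and each $T^-\subseteq S_j$ of size $m\ge1$ there is a nonrandom family $\mathcal F(j,T^-)$ of at most $e^{Cm}$ sets, $C=C(K,\xi,\kappa)$, with the following property. Every admissible $S$ with $S_j\setminus S=T^-$ and $r\le Km$ has some $S'\in\mathcal F(j,T^-)$ with
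\[
S\cap S_j\subseteq S'\subseteq S,\qquad\Delta_j(S')\le(1+\xi^2)\Delta_j(S).
\]
\end{lemma}

\begin{proof}
For $A\subseteq\{1,\dots,j-1\}$, let $W_A$ be the population residual of $(Z_j-\varepsilon_j)/\sigma_j$ after regression on $Z_A$. Then $\Var W_A=\Delta_j(A)$. Put $\alpha=\xi^2/(1+\xi^2)$, $\gamma=\alpha/(2\kappa K)$ and
\[
J(A)=\{k<j:\Cov(W_A,Z_k)^2>\gamma\Delta_j(A)/m\}.
\]
Since $\|\Sigma\|\le\kappa$, we have $\sum_k\Cov(W_A,Z_k)^2\le\kappa\Delta_j(A)$, so $|J(A)|\le\kappa m/\gamma$.

Set $A_0=S_j\setminus T^-$ and $A_{i+1}=A_i\cup\{S\cap J(A_i)\}$. As $S$ varies, $A_i$ takes at most $2^{i\kappa m/\gamma}$ values. At most $Km$ indices of $S$ have nonzero covariance with $W_{A_i}$. Using (C2) twice,
\[
\Delta_j(A_i)-\Delta_j(S)\le\kappa\sum_{k\in S}\Cov(W_{A_i},Z_k)^2
\le\kappa^2\{\Delta_j(A_i)-\Delta_j(A_{i+1})\}+\tfrac\alpha2\Delta_j(A_i).
\]
If $\Delta_j(A_i)>(1+\xi^2)\Delta_j(S)$, the left side exceeds $\alpha\Delta_j(A_i)$, and so $\Delta_j(A_{i+1})\le\{1-\alpha/(2\kappa^2)\}\Delta_j(A_i)$. But
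\[
\Delta_j(A_0)\le\kappa\sum_{k\in T^-}L_{jk}^2/\sigma_j^2\le\kappa^2\Delta_j(S),
\]
so this can happen only a bounded number of times. Take for $S'$ the first $A_i$ at which it does not.
\end{proof}

\begin{lemma}[Scores are hard to interpolate]
\label{lem:large}
Put $F_S(\bm x)=|M_S|^{-1/2}(\|\bm x\|^2/\bm x^\top M_S^{-1}\bm x)^{n/2}$. If $\sigma_j^2\ge1/\kappa$, there is $C_0=C_0(\kappa,\tau^2)>1$ such that, for large $n$ and every nonempty $S\subseteq\{1,\dots,j-1\}$,
\[
\E\big[F_S(\hz_j)\,\mathbf1\{\|\bm Z_{S_j}\bm\beta_j\|^2\le2n\}\big]\le C_0^{\,n+|S|}.
\]
\end{lemma}

\begin{proof}
Condition on the columns before $j$, and suppose the indicated event holds. The density of $\bm z_j$ is then at most $C^n$ times that of $N_n(\bm0,2I)$. Each rank vector therefore has probability at most $C^n/n!$.

Form $\bm x$ by adding independent uniform $[0,1/n]$ noise to the coordinates of $\hz_j$. Apart from at most $2\delta n+3$ extreme ranks, each $q_i$ is at least $\sqrt{2\pi}/n$ away from all the others. So a value of $\bm x$ is compatible with at most $n^{2\delta n+3}\le C^n$ rank vectors, because $\delta\log n\le1$. The density of $\bm x$ is thus at most $C^nn^n/n!\le(Ce)^n$.

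The vector $\bm x$ lies in the ball of radius $2\sqrt n$, whose volume is at most $C^n$. The function $F_S$ averages to one on every centred sphere, since it is the density of the direction of $N_n(\bm0,M_S)$ relative to the uniform law. Hence $\E F_S(\bm x)\le C^n$.

Finally, $\|\hz_j\|^2\le2\|\bm x\|^2$ and $\bm x^\top M_S^{-1}\bm x\le2Q_S+2/n$, while $Q_S\ge\|\bm q\|^2/(1+\tau^2|S|\|\bm q\|^2)\gtrsim1/|S|$. So $F_S(\hz_j)\le(4+C|S|/n)^{n/2}F_S(\bm x)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All statements hold on an event of probability tending to one, and all $o(\cdot)$ terms are uniform in $(j,S)$. The vector $\bm\zeta_j=\bm\varepsilon_j/\sigma_j$ is standard normal and independent of $(\bm y_k)_{k<j}$. By (C3), $\ell\lesssim\lambda$. Then (C1) and (C5) give $s_0\eta^2\to0$ and $n\eta^4+\ell_2^2=o(\lambda)$.

\emph{Step 1: expansion for small parent sets.} The product $(s_0+n\eta^2/\lambda)(\eta^2+\lambda/n)$ tends to zero. We can therefore choose integers $\bar r$ with
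\begin{equation}
s_0+n\eta^2/\lambda=o(\bar r),\qquad\bar r\,(\eta^2+\lambda/n)\to0 .
\label{eq:rbar}
\end{equation}
Steps 1--3 concern sets with $r\le\bar r$. For $A=U\cup\{j\}$, Theorem~\ref{thm:prop} gives $\|\bm Y_A-\bm Z_A\|^2\lesssim\bar rn\eta^2=o(n)$. With (C2), (F1) and a union bound over $A$, this yields
\begin{equation}
\|\bm Y_A\bm x\|^2=\{1+o(1)\}\,n\,\bm x^\top\Sigma_{AA}\bm x\qquad\text{for all }\bm x.
\label{eq:rip}
\end{equation}
In particular \eqref{eq:bic} applies.

Let $B_{j,T^+}=\|(P_U-P_{S_j})\bm\zeta_j\|$. Given the earlier columns, its square is chi-squared with at most $r$ degrees of freedom. For $r\ge1$ there are at most $p^{2r}$ pairs $(j,T^+)$, so Lemma~\ref{lem:sum} gives
\begin{equation}
\sum_j\sum_{|T^+|=r}\exp(B_{j,T^+}^2/2)\le p^{2r}e^{o(r\lambda)}.
\label{eq:plus}
\end{equation}
Thus $B_{j,T^+}^2\lesssim r\lambda=o(n)$. Also $\|\bm\zeta_j\|^2\sim n$, $\|P_{S_j}\bm\zeta_j\|^2\lesssim s_0+\ell$ and $\|\bm u_j\|^2=o(n)$. Hence $R_U\sim n\sigma_j^2$. By \eqref{eq:prop} and \eqref{eq:rip},
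\begin{equation}
\|P_U\bm u_j\|^2\lesssim(r\vee1)(n\eta^4+\ell_2^2)=o\{(m+r)\lambda\}.
\label{eq:Pu}
\end{equation}
Write $R_{S_j}/R_S=(R_{S_j}/R_U)/(R_S/R_U)$ in \eqref{eq:bic}, and put $V_S=\|(P_U-P_S)\bm y_j\|/\sigma_j$. We obtain
\begin{equation}
\begin{aligned}
\log O_j(S)&=\tfrac12B_{j,T^+}^2-\lambda r+\lambda m-H_S+o\{(m+r)\lambda\},\\
H_S&=\tfrac n2\log\big[1+\{1+o(1)\}V_S^2/n\big].
\end{aligned}
\label{eq:expand}
\end{equation}
Since $m\lambda=o(n)$, we have $H_S\ge x^2/2-o(m\lambda)$ whenever $0\le x\le V_S$ and $x^2\lesssim m\lambda$. This step used (C3) only through $\ell\lesssim\lambda$, and did not use (C4).

\emph{Step 2: missing edges.} Put $K=6/\epsilon$. If $r\ge Km$, then $H_S\ge0$ gives
\begin{equation}
\lambda m-H_S\le\epsilon\lambda r/2-2\lambda m .
\label{eq:easy}
\end{equation}
Suppose now that $r<Km$. Let $\bm w_S=(I-P_S)\bm Y_{S_j}\bm\beta_j/\sigma_j$, and write $\zeta_j[\bm w]=\ip{\bm w}{\bm\zeta_j}/\|\bm w\|$, with $\zeta_j[\bm0]=0$. The vector $\bm w_S$ lies in the range of $P_U-P_S$. By \eqref{eq:rip} and \eqref{eq:Pu},
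\begin{equation}
\|\bm w_S\|^2\sim n\Delta_j(S)\ge nm\psi^2,\qquad V_S\ge\|\bm w_S\|-|\zeta_j[\bm w_S]|-o(\sqrt{m\lambda}).
\label{eq:V}
\end{equation}
For given $m$ there are at most $p^{(K+2)m}\le e^{(K+2)m\lambda/2}$ such pairs $(j,S)$. Since $K+3\le9/\epsilon$, a union bound shows that all of them satisfy
\begin{equation}
|\zeta_j[\bm w_S]|\le3\sqrt{m\lambda/\epsilon}.
\label{eq:union}
\end{equation}
Under (C4)(b) it follows that $V_S^2\ge8m\lambda$, so \eqref{eq:easy} holds again.

Under (C4)(a), fix a small $\xi=\xi(\epsilon)>0$, take $S'$ from Lemma~\ref{lem:few}, and put
\[
G_{j,T^-}=\max_{A\in\mathcal F(j,T^-)}|\zeta_j[\bm w_A]|,\qquad\gamma_m^2=2m(\log N+\xi^2\lambda).
\]
There are at most $N^m$ pairs $(j,T^-)$ with $|T^-|=m$, and each maximum has at most $e^{Cm}$ terms. By Lemma~\ref{lem:sum},
\begin{equation}
\sum_j\sum_{|T^-|=m}\exp\{(G_{j,T^-}^2-\gamma_m^2)/2\}\le1 .
\label{eq:minus}
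\end{equation}
Because $S'\subseteq S$, the difference $\bm w_{S'}-\bm w_S$ is orthogonal to $\bm w_S$. By Lemma~\ref{lem:few} and \eqref{eq:V}, its norm is at most $2\xi\|\bm w_S\|$. The union bound \eqref{eq:union} applies equally to $\bm w_{S'}$ and to this difference. Hence
\[
|\zeta_j[\bm w_S]|\le G_{j,T^-}+12\xi\sqrt{m\lambda/\epsilon}.
\]
For $\xi$ small enough, \eqref{eq:V} and (C4)(a) now give
\[
V_S\ge\alpha_m+\gamma_m-G_{j,T^-},\qquad\alpha_m=(1+\epsilon/2)\sqrt{2m\lambda}.
\]
By \eqref{eq:minus} and $\log N\le(1-\epsilon)\lambda$, we have $G_{j,T^-}\le\gamma_m\le\alpha_m$. It follows that $(\alpha_m+\gamma_m-G_{j,T^-})^2\ge\alpha_m^2+\gamma_m^2-G_{j,T^-}^2$, and so
\begin{equation}
\lambda m-H_S\le-\epsilon\lambda m+(G_{j,T^-}^2-\gamma_m^2)/2+o(m\lambda).
\label{eq:hard}
\end{equation}

\emph{Step 3: summing over small parent sets.} By \eqref{eq:expand}, \eqref{eq:easy} and \eqref{eq:hard},
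\[
O_j(S)\le e^{o\{(m+r)\lambda\}}\,O_j^+(T^+)\,O_j^-(T^-).
\]
Here $O_j^\pm(\emptyset)=1$, and otherwise
\[
O_j^+(T^+)=e^{B_{j,T^+}^2/2-(1-\epsilon/2)\lambda r},\qquad
O_j^-(T^-)=e^{-2\lambda m}+e^{-\epsilon\lambda m+(G_{j,T^-}^2-\gamma_m^2)/2},
\]
the last term being omitted under (C4)(b). By \eqref{eq:plus}, \eqref{eq:minus} and (C3), for $r,m\ge1$,
\[
\sum_j\sum_{|T^+|=r}O_j^+(T^+)\le e^{-\{\epsilon/2-o(1)\}\lambda r},\qquad
\sum_j\sum_{|T^-|=m}O_j^-(T^-)\le2e^{-\epsilon\lambda m}.
\]
Summing the geometric series shows that the sets with $r\le\bar r$ contribute $o(1)$ to \eqref{eq:goal}.

\emph{Step 4: reduction for larger parent sets.} Suppose that $\lambda_0-\log p<\epsilon\lambda/4$. Then (C3) gives $\frac12\log n=\lambda-\lambda_0>\lambda/2$, and hence $p\le n^{(1-\epsilon)/2}$. In this case $\eta^2+\lambda/n\lesssim\sqrt{\log n/n}$, so we may take $\bar r\ge p$ in \eqref{eq:rbar}, and no sets remain. We therefore assume
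\begin{equation}
\lambda_0-\log p\ge\epsilon\lambda/4 .
\label{eq:slack}
\end{equation}
For $r>\bar r$ we have $m\le s_0=o(r)$ and $p\,2^{s_0}e^{Cs_0\lambda}=e^{o(r\lambda)}$. Put $K_0=16\epsilon^{-1}\log C_0$, with $C_0$ from Lemma~\ref{lem:large}.

\emph{Step 5: the range $\bar r<r\le K_0n/\lambda$.} Put $\varphi(\bm x)=\|P_U\bm x\|/\|\bm x\|$ and $\widetilde B(\bm x)=[-n\log\{1-\varphi(\bm x)^2\}]^{1/2}$. We have $|M_S|\ge1$, $Q_S\ge c_j^2R_U$ and $R_{S_j}\le\|\bm\varepsilon_j+\bm u_j\|^2$. So Lemma~\ref{lem:score} gives
\[
\log O_j(S)\le-\lambda_0r+\tfrac12\widetilde B(\bm\varepsilon_j+\bm u_j)^2+o(r\lambda).
\]
Given the earlier columns, $\varphi(\bm\varepsilon_j)^2$ is Beta$(d/2,(n-d)/2)$, where $d=\operatorname{rank}P_U\le2r=o(n)$. For fixed $\xi\in(0,1)$ and large $n$, the conditional mean of $\exp\{(1-\xi)\widetilde B(\bm\varepsilon_j)^2/2\}$ is therefore
\[
\frac{\Gamma\{(\xi n-d)/2\}\,\Gamma(n/2)}{\Gamma(\xi n/2)\,\Gamma\{(n-d)/2\}}\le(C/\xi)^r .
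\]
Lemma~\ref{lem:sum} with $\nu=(1+1/\bar r)\log p$ gives
\[
\sum_j\sum_{|T^+|=r}\exp\{\widetilde B(\bm\varepsilon_j)^2/2\}\le p^re^{o(r\lambda)}.
\]
In particular $\widetilde B(\bm\varepsilon_j)^2\le2r\lambda\le2K_0n$, so $\varphi(\bm\varepsilon_j)$ is bounded away from one. Adding $\bm u_j$ changes $\varphi$ by at most $2\|\bm u_j\|/\|\bm\varepsilon_j\|=o(1)$. The function $\{-\log(1-\varphi^2)\}^{1/2}$ is Lipschitz on compact subsets of $[0,1)$. So $\widetilde B$ changes by $O(\|\bm u_j\|)$, which is $o(\sqrt{r\lambda})$ by \eqref{eq:prop} and \eqref{eq:rbar}. By \eqref{eq:slack}, the terms of \eqref{eq:goal} with a given $r$ total at most $\exp[-\{\epsilon/8-o(1)\}\lambda r]$. Their sum over $r$ is $o(1)$.

\emph{Step 6: the range $r>\max(\bar r,K_0n/\lambda)$.} Since $\log p=o(n)$, we may assume that $\|\bm Z_{S_j}\bm\beta_j\|^2\le2n$ for all $j$. As $Q_{S_j}\le\|\hz_j\|^2$, \eqref{eq:crude} gives $O_j(S)\le e^{-\lambda_0r+Cs_0\lambda}F_S(\hz_j)$. By Lemma~\ref{lem:large} and \eqref{eq:slack}, the remaining part of \eqref{eq:goal} is bounded by a random variable with mean at most
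\[
\sum_rp^r\,C_0^{\,n+2r}\exp\{-\lambda_0r+\epsilon\lambda r/8+o(r\lambda)\}\le\sum_r\exp[-\{\epsilon/16-o(1)\}\lambda r]\to0 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Sharpness: proofs of Theorems~\ref{thm:sharp} and~\ref{thm:minimax}}

We use the following consequence of Slepian's inequality and the union bound. If $J$ jointly Gaussian standard variables have pairwise correlations that are uniformly $o(1)$, their maximum is
\begin{equation}
\{1+o(1)\}\sqrt{2\log J}+O_\Prob(1).
\label{eq:max}
\end{equation}

\paragraph{A bipartite family.}
Assume \eqref{eq:range}. Put $p'=\lfloor p/2\rfloor$, $s'=\lceil s_0/\log p\rceil$ and $N'=\lceil Ns'/s_0\rceil$. For large $n$, we have $s'\le p'/3$, $N'\le p's'/3$ and $N/\log p\le N'\le N$. Let $\mathcal W$ be the set of $p'\times p'$ matrices with entries in $\{0,\pm1\}$ that have exactly $N'$ nonzero entries, with at most $s'$ in each row and column.

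Given $W\in\mathcal W$ and $\mu>0$ with $s_0\mu^2=o(n)$, define a Gaussian law as follows. The first $p'$ variables, the \emph{sources}, are independent standard normal. The next $p'$, the \emph{sinks}, equal $\mu n^{-1/2}W$ times the sources plus independent standard normal noise. Any remaining node is isolated.

Let $W$ be uniform on $\mathcal W$, so that its signs are independent given its support. If $s'=1$ then $\|W\|=1$. Otherwise $s'\log p\le2s_0$, and the matrix Rademacher inequality $\Prob(\|W\|\ge x)\le p\,e^{-x^2/(2s')}$ \citep{tropp} applies. In both cases $\|W\|^2\lesssim s_0$ with probability tending to one. For such $W$, the covariance and correlation matrices are $I+o(1)$ in operator norm. Hence the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and $\sqrt n\,\psi\ge\{1-o(1)\}\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each case it suffices to find $(j,S)$ with $O_j(S)\to\infty$ in probability.

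\emph{(a)} Let $A=\{1,2,3\}$, and note that $\Sigma_{13}=\rho^2$. For distinct $k,l\in A$, (F3) with exponent $1+\rho$ and H\"older's inequality give
\[
\E|h(Z_k)h(Z_l)|\le\big(\E|h(Z_1)|^{1+\rho}\big)^{2/(1+\rho)}\le\omega\,(2\delta)^{(1-\rho)/(1+\rho)}=o(\omega).
\]
Also $\E Z_kh(Z_l)=-2\delta\Sigma_{kl}$. By Step~1 of the proof of Theorem~\ref{thm:prop} and Chebyshev's inequality, $n^{-1}\ip{\hz_k}{\hz_l}=\E g(Z_k)g(Z_l)+O_\Prob(\sqrt{\ell_2/n})$ for all $k,l\in A$. This error is $o_\Prob(\omega)$, because $n\omega^2\gtrsim\lambda\ge\frac12\log n$. Thus
\[
n^{-1}\hZ_A^\top\hZ_A=(1-4\delta)\Sigma_{AA}+\omega I+o_\Prob(\omega).
\]
For this matrix, the partial covariance of $1$ and $3$ given $2$ is $\rho^2\omega\{1+o_\Prob(1)\}$, and both partial variances tend to $1-\rho^2$. By \eqref{eq:bic},
\[
\log O_3(\{1,2\})=\frac{n\omega^2\rho^4}{2(1-\rho^2)^2}\{1+o_\Prob(1)\}-\lambda+O_\Prob(1)\to\infty .
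\]

\emph{(b)} Lowering $\lambda$ increases the odds of an added edge, so we may assume $\lambda=2(1-\epsilon)\log p$. Then $\ell\lesssim\lambda$, and Step~1 of Appendix~\ref{app:main} applies. For $k\le p/2<j$ it gives $\log O_j(\{k\})=\zeta_j[\bm y_k]^2/2-\lambda+o(\lambda)$. Given the first $\lfloor p/2\rfloor$ columns, the variables $\zeta_j[\bm y_k]$ are jointly Gaussian and standard, and their correlations are $o(1)$ by \eqref{eq:rip}. By \eqref{eq:max}, the largest log odds is $\{2\epsilon+o_\Prob(1)\}\log p$.

\emph{(c)} Use the bipartite family with $\mu=(1-\epsilon/2)(\sqrt{2\lambda}+\sqrt{2\log N})$, and fix $W$ with $\|W\|^2\lesssim s_0$. For a true edge $k\to j$, take $S=S_j\setminus\{k\}$. Then $n\Delta_j(S)=\mu^2$ and $P_U-P_S$ has rank one, so $V_S=|\mu+\zeta_j[\bm w_S]|+o(\sqrt\lambda)$.

Given the sources, the $N'$ variables $\zeta_j[\bm w_S]$ are jointly Gaussian and standard. They are independent across sinks. Within a sink their correlations are, up to sign, normalized entries of $(\bm Y_{S_j}^\top\bm Y_{S_j})^{-1}$, and these are $o(1)$ by \eqref{eq:rip}. By \eqref{eq:max}, their minimum is $-\sqrt{2\log N}+o_\Prob(\sqrt\lambda)$. Since $\log N\le\lambda$, the minimizing edge has $V_S\le\{1-\epsilon/2+o_\Prob(1)\}\sqrt{2\lambda}$. By \eqref{eq:expand}, $\log O_j(S)=\lambda-V_S^2/2+o_\Prob(\lambda)\to\infty$.
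\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{(a)} Here $\theta\le1/2$ and $\lambda=(2+\epsilon)\log p$. Condition~\ref{cond} holds, with $\epsilon/4$ in place of $\epsilon$, along every sequence of models in the class. Theorem~\ref{thm:main} therefore gives uniform convergence.

\emph{(b)} Use the bipartite family with $\mu=(1-\epsilon/2)\sqrt n\,\psi_*$ and $W$ uniform on $\mathcal W$. The law lies in $\mathcal M((1-\epsilon)\psi_*)$ with probability tending to one. So it suffices to show that the average probability of recovering the support of $W$ tends to zero.

Given the support, least squares recovers all the signs with probability tending to one. Indeed, by (F1) its errors, multiplied by $\sqrt n$, are conditionally normal with variance $1+o(1)$, while $\mu-\sqrt{2\log N}\ge2(1-\epsilon)\sqrt{\log p}$. It is thus enough to rule out recovery of $W$ itself. Under the uniform prior the best rule maximizes the likelihood over $\mathcal W$. We show that the true $W$ is not a maximizer, with probability tending to one uniformly in $W$.

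Condition on the source columns $\bm x_k$. Their squared norms are $n\{1+o(1)\}$ and their pairwise inner products are $o(n)$. Let $\bm\zeta_j$ be the noise at sink $j$. Up to $o_\Prob(\log p)$, deleting the entry $(j,k)$ changes the log-likelihood by $-\mu W_{jk}\zeta_j[\bm x_k]-\mu^2/2$. By \eqref{eq:max}, some deletion changes it by $\mu\sqrt{2\log N}-\mu^2/2+o_\Prob(\log p)$.

At least $2p'/3$ rows and $2p'/3$ columns have fewer than $s'$ nonzero entries. Split these rows into two halves. Each half has of order $p^2$ zero entries in such columns. Filling one of them with the better sign changes the log-likelihood by $\mu|\zeta_j[\bm x_k]|-\mu^2/2+o_\Prob(\log p)$. By \eqref{eq:max}, each half contains an entry for which this equals $2\mu\sqrt{\log p}-\mu^2/2+o_\Prob(\log p)$.

Make the best deletion, and make the best insertion in a half that does not contain the row of that deletion. The resulting matrix lies in $\mathcal W$. The two changes affect different sinks, so the log-likelihood increases by
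\[
\mu\big(\sqrt n\,\psi_*-\mu\big)+o_\Prob(\log p),
\]
which is positive with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bobkov and Ledoux(2019)]{bl}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, no.~1259.

\bibitem[Butucea et~al.(2018)]{butucea}
Butucea, C., Ndaoud, M., Stepanova, N.~A. and Tsybakov, A.~B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.

\bibitem[Cao et~al.(2019)]{cao}
Cao, X., Khare, K. and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. \emph{Ann. Statist.} 47, 319--348.

\bibitem[Chen et~al.(2015)]{cdp}
Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.

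\bibitem[Genovese et~al.(2012)]{genovese}
Genovese, C.~R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.} 13, 2107--2143.

\bibitem[Karamikabir and Arashi(2026)]{ka}
Karamikabir, H. and Arashi, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.

\bibitem[Klaassen and Wellner(1997)]{kw}
Klaassen, C.~A.~J. and Wellner, J.~A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.

\bibitem[Kleitman and Winston(1982)]{kleitman}
Kleitman, D.~J. and Winston, K.~J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 167--172.

\bibitem[Lee et~al.(2019)]{lee}
Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. \emph{Ann. Statist.} 47, 3413--3437.

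\bibitem[Liu et~al.(2009)]{liu}
Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.} 10, 2295--2328.

\bibitem[Nazari and Arashi(2026a)]{na}
Nazari, S. and Arashi, M. (2026a). Nonparanormal Bayesian learning of directed acyclic graphs under Gamma and Inverse-Gamma innovation priors: closed-form scores and informed sampling. arXiv:2609.13008.

\bibitem[Nazari and Arashi(2026b)]{nb}
Nazari, S. and Arashi, M. (2026b). Semiparametric Bayesian structure learning of nonparanormal directed acyclic graphs with local--global shrinkage. arXiv:2609.13007.

\bibitem[Pinelis(1994)]{pinelis}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

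\bibitem[Zhao(2026)]{zhao}
Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

\end{thebibliography}

\end{document}
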